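\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\nt}{\widetilde{n}}
\newcommand{\gs}{\gamma_{\rm src}}
\newcommand{\se}{\sigma_\epsilon^2}

\title{The Test Error of Transfer Learning from One Deleted Feature:\\
A Short Proof for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression that is regularized toward the parameters of a
previously trained source model. Dar, LeJeune, and Baraniuk determined its
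asymptotic test error for anisotropic Gaussian features and an unknown linear
relation between the tasks, by differentiating a general deterministic
equivalent from random matrix theory. We give a short, self-contained proof of
their theorem. Deleting one feature shows that the bias in its direction is
governed by the noise amplification of the remaining features. A trace identity
then turns this relation into one linear equation for the noise amplification.
This part of the proof takes about a page, and its only fluctuation estimate is
the variance of a Gaussian quadratic form. No spectral limit theorem, complex
analysis, or differentiation of resolvents is used. The argument also gives a
finite-sample error bound, and we recover the optimal tuning and the comparison
with ridge regression for orthonormal task relations.
\end{abstract}

\section{Introduction}

When a regression task has fewer samples than parameters, a model trained on a
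related task can supply some of the missing information. A basic form of such
\emph{transfer learning} penalizes the distance between the new (target)
parameters and the pretrained (source) parameters. Dar, LeJeune, and Baraniuk
\cite{DLB} analyze this method for two linear regression tasks whose parameters
obey a noisy linear relation. Their main result \cite[Theorem~6.2]{DLB} is a
formula for the target test error in the proportional regime. It allows a general
feature covariance, a general task relation, and a learner whose guess of that
relation is wrong. Boharon and Dar \cite{BD} extend it to several source models.

The difficulty lies in a product of two resolvents of a sample covariance matrix,
with the population covariance between them. In \cite{DLB} this product is
evaluated by applying the deterministic equivalent of Rubio and Mestre \cite{RM}
to a perturbed resolvent, and then differentiating in the perturbation by a rule
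of Dobriban and Sheng \cite{DS}. The derivation is brief because these two
theorems do the work. Stark and D\"ornemann \cite{SD} report that an averaging
lemma in \cite{RM} fails in its stated generality. They prove one- and
two-resolvent equivalents for sample covariance matrices through new averaging
bounds for dependent quadratic forms.

The same product governs ridge regression, where it has been treated in several
ways. Hastie et al.\ \cite{HMRT} use an anisotropic local law. Bach \cite{Bach}
expands both resolvents by leaving out samples. Cheng and Montanari \cite{CM}
interpolate by adding one sample at a time, and pass from a function to its
derivatives. For Gaussian features, Jacot et al.\ \cite{Jacot} estimate the mean
and the variance of the predictor through a finite-size analysis of the complex
Stieltjes transform.

The work closest to ours is that of Simon et al.\ \cite{Simon}. They use
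symmetry, remove one eigenfeature, and fix the effective regularization by a
conservation law. They then obtain second moments by differentiating with respect
to the population eigenvalues, and they present the derivation as nonrigorous.
Clark and Sompolinsky \cite{CS} give a related cavity calculation that adds both
a feature and a sample. Tsigler and Bartlett \cite{TB} use sign flips and the
diagonal entries of the bias matrix to obtain lower bounds up to constants. We
take feature deletion, sign symmetry, and the conservation law from these works.
Comparing a quadratic form with a trace is the classical resolvent method (see,
e.g., \cite{Yaskov}), and linear equations for two-resolvent quantities also
arise when samples are left out \cite{LLC,Bach}.

In this paper we show that a single feature deletion gives the first and the
second moments together, with errors that can be bounded in a few lines. The error
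formula is that of \cite{DLB}; our contribution is the proof.

\subsection{Summary of the Principal Concepts of the Proof}
\begin{enumerate}
\item \textbf{A deleted feature acts as noise.} The expected bias matrix is
diagonal in the eigenbasis of the effective covariance. Each diagonal entry is
given exactly by the error that the other features make when they fit the deleted
column as if it were label noise. This identity replaces the perturbation and the
differentiation in \cite{DLB}.

\item \textbf{Monotonicity gives the first moments.} A normalized resolvent trace
nearly solves a real equation $f(t)=1$, where $f$ has slope at least one. It is
therefore close to the root. This replaces the cited deterministic equivalent.

\item \textbf{A trace identity gives the second moments.} The expected noise
amplification satisfies a linear equation whose coefficient is at least one.
Solving it needs neither a stability analysis nor a concentration bound for a
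two-resolvent quantity.
\end{enumerate}
The proof uses the independence of the features in the eigenbasis, which holds in
the Gaussian model of \cite{DLB}. We do not reprove the non-Gaussian results cited
above.

\subsection{Paper Organization}
Section~\ref{sec:setting} defines the tasks and the estimator.
Section~\ref{sec:general} states the main theorem and the lemmas behind it.
Section~\ref{sec:known} specializes to a known orthonormal relation, and
Section~\ref{sec:conclusions} contains closing remarks. All proofs are in
Appendices~\ref{app:general} and~\ref{app:known}; the central one is in
Appendix~\ref{app:core}.

\section{Problem Settings: The Two Tasks and the Estimator}
\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_1$ for the trace norm.

\subsection{Source Task: Data and Minimum-Norm Solution}
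The source data are $v=Z\theta+\xi$, where $Z\in\mathbb{R}^{\nt\times d}$ has
independent standard Gaussian entries and
$\xi\sim\mathcal{N}(0,\sigma_\xi^2I)$. The pretrained model is the minimum-norm
least squares solution $\widehat\theta=Z^+v$.

\subsection{Target Task: Data, Task Relation, and Transfer}
The target data are $y=X\beta+\epsilon$, where $X\in\mathbb{R}^{n\times d}$ has
independent $\mathcal{N}(0,\Sigma)$ rows and
$\epsilon\sim\mathcal{N}(0,\se I)$ with $\sigma_\epsilon>0$. For a fixed
$d\times d$ matrix $H$ and a constant $b>0$, the parameters satisfy
\[
\theta=H\beta+\eta,\qquad
\beta\sim\mathcal{N}\big(0,\tfrac bdI\big),\qquad
\eta\sim\mathcal{N}\big(0,\tfrac{\sigma_\eta^2}{d}I\big).
\]
The variables $X,Z,\beta,\eta,\epsilon,\xi$ are independent. The learner chooses
$\alpha>0$ and a $d\times d$ guess $\Ht$ of $H$, and minimizes
$\|y-Xw\|^2+n\alpha\|\Ht w-\widehat\theta\|^2$ over $w\in\mathbb{R}^d$.

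\begin{assumption}[Full rank]\label{as:rank}
The matrices $\Ht$ and $\Sigma$ are invertible.
\end{assumption}

This assumption is in force throughout. The minimizer $\widehat\beta$ is then the
unique solution of
\begin{equation}\label{eq:normal}
(X^TX+n\alpha\Ht^T\Ht)\widehat\beta=X^Ty+n\alpha\Ht^T\widehat\theta .
\end{equation}
Its test error given the target inputs, and its expected test error, are
\[
\Err(X)\triangleq\se+
\E\big[(\widehat\beta-\beta)^T\Sigma(\widehat\beta-\beta)\,\big|\,X\big],
\qquad \bar\Err\triangleq\E\,\Err(X).
\]
The effective feature covariance is $W\triangleq(\Ht^{-1})^T\Sigma\Ht^{-1}$.

\begin{assumption}[Proportional regime]\label{as:limit}
As $d\to\infty$, we have $d/n\to\gamma\in(0,\infty)$ and
$d/\nt\to\gs\in(0,\infty)$. The quantities $\frac1d\|H\|_F^2$ and
$\frac1d\|\Ht\|_F^2$ have finite limits $\kappa_H$ and $\kappa_{\Ht}$, and
$\|W\|$ stays bounded.
\end{assumption}

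These are the hypotheses under which the result is proved in \cite{DLB}, where
$\gamma$ and $\alpha$ are denoted $\gamma_{\rm tgt}$ and $\alpha_{\rm TL}$. The
bound on $\|W\|$ is stated there in Lemma~E.1, which is applied with covariance
$W$, and is not repeated in the theorem. Appendix~\ref{app:example} shows that the
theorem is false if this bound is simply dropped.

\section{Unknown $H$: The Test Error for General $H$, $\Ht$, and $\Sigma$}
\label{sec:general}

\subsection{The Main Theorem}
Let $c$ be the unique positive solution of the first equation below, and define
$K$ and $s$ by the other two:
\begin{equation}\label{eq:cs}
\frac1c-1=\frac\gamma d\Tr\{W(cW+\alpha I)^{-1}\},\quad
K\triangleq(cW+\alpha I)^{-1},\quad
s\triangleq1+\frac{\frac\gamma d\|WK\|_F^2}{c^{-2}-\frac\gamma d\|WK\|_F^2}.
\end{equation}
For $\gs\ne1$, put $q\triangleq\min\{1,1/\gs\}$,
$\nu_\infty\triangleq\sigma_\eta^2+\gs\sigma_\xi^2/|\gs-1|$, and
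\begin{equation}\label{eq:Ginf}
\begin{split}
\Gamma_\infty\triangleq{}&\frac{q\nu_\infty}{d}I
+\frac{bq}{d}(H-\Ht)(H-\Ht)^T\\
&+\frac{bq(1-q)}{d}\Big(\frac1q\Ht\Ht^T-HH^T+\kappa_HI-\frac1d\diag(HH^T)\Big),
\end{split}
\end{equation}
where $\diag(HH^T)$ is the diagonal part of $HH^T$. The values $q=1$ and
$q=1/\gs$ give the two finite cases of the matrix $\Gamma_{{\rm TL},\infty}$ of
\cite{DLB}. Neither case is defined at $\gs=1$.

\begin{theorem}[{\cite[Theorem 6.2]{DLB}}]\label{thm:main}
Fix $\alpha>0$. Under Assumptions \ref{as:rank}--\ref{as:limit} with $\gs\neq1$,
let
\begin{equation}\label{eq:Einf}
\Err_\infty\triangleq\se\left(1+\frac\gamma d\Tr\{WK\}
+\gamma s\Tr\Big\{\Big(\frac{\alpha^2}{\gamma\se}\Gamma_\infty
-\frac\alpha dI\Big)KWK\Big\}\right).
\end{equation}
Then $\bar\Err-\Err_\infty\to0$, and $\Err(X)-\Err_\infty\to0$ almost surely.

At the source interpolation threshold, that is, whenever $|d-\nt|\le1$ and
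$\sigma_\xi>0$, we have $\Err(X)=\bar\Err=\infty$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} from the three lemmas
that follow.

\subsection{Reduction to Independent Features}
Write $W=\alpha\Phi\Lambda\Phi^T$, with $\Phi$ orthonormal and
$\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. The matrix
$Y\triangleq(n\alpha)^{-1/2}X\Ht^{-1}\Phi$ has independent
$\mathcal{N}(0,\Lambda/n)$ rows. Its columns are therefore
$u_j=\sqrt{\lambda_j}\,g_j$, with independent $g_j\sim\mathcal{N}(0,I_n/n)$.
Define
\[
R\triangleq(I+Y^TY)^{-1},\qquad B\triangleq R\Lambda R,\qquad
V\triangleq YBY^T,\qquad S\triangleq1+\tfrac1n\Tr V .
\]
We call $B$ the bias matrix and $S$ the noise amplification. Since
$RY^TYR=R-R^2$, they are linked by the trace identity
\begin{equation}\label{eq:trace}
S=1+\frac1n\sum_{j=1}^d\big(\lambda_jR_{jj}-B_{jj}\big).
\end{equation}
The source task enters through $\Delta\triangleq\widehat\theta-\Ht\beta$ and
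$\Gamma\triangleq\E[\Delta\Delta^T]$.

\begin{lemma}\label{lem:reduce}
If $\E\|\Delta\|^2=\infty$, then $\Err(X)=\infty$. Otherwise,
\begin{equation}\label{eq:reduce}
\Err(X)=\se S+\alpha\Tr\{\Phi^T\Gamma\Phi B\}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reduce}.

\subsection{The Target Task: Deleting One Feature}
In the new coordinates, the equation for $c$ reads $f(c)=1$, where
\begin{equation}\label{eq:f}
f(t)\triangleq t+\frac\gamma d\sum_{j=1}^d\big(1-\phi_j(t)\big),\qquad
\phi_j(t)\triangleq\frac1{1+\lambda_jt},\qquad t\ge0.
\end{equation}
The root exists and is unique, because $f$ is continuous, $f(0)=0$, and $f(t)-t$
is nondecreasing. Set
\[
r_j\triangleq\phi_j(c),\qquad
a_1\triangleq\frac\gamma d\sum_j\lambda_jr_j,\qquad
a_2\triangleq\frac\gamma d\sum_j\lambda_jr_j^2 .
\]
Then $WK=\Phi\diag(\lambda_jr_j)\Phi^T$ and $1/c=1+a_1$. From
$c\lambda_jr_j=1-r_j$ we get
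$c^2\frac\gamma d\|WK\|_F^2=c(a_1-a_2)=1-c(1+a_2)$. Hence the denominator in
\eqref{eq:cs} is positive, and
\begin{equation}\label{eq:s}
s=\frac{1+a_1}{1+a_2},\qquad \alpha KWK=\Phi\diag(\lambda_jr_j^2)\Phi^T.
\end{equation}

\begin{lemma}\label{lem:core}
Suppose that $\lambda_1,\dots,\lambda_d$, $\gamma$, and $d/n$ are at most $L$, and
let $\delta\triangleq n^{-1/2}+|d/n-\gamma|$. There is a constant $C_L$, depending
only on $L$, such that
\[
|\E S-s|\le C_L\delta,\qquad
\big\|\E B-s\diag(\lambda_jr_j^2)\big\|\le C_L\delta .
\]
\end{lemma}

Lemma~\ref{lem:core} is proved in Appendix~\ref{app:core}. The proof rests on the
exact identity
\[
B_{jj}=\lambda_jR_{jj}^2\,(1+g_j^TV_jg_j),
\]
where $V_j$ is the matrix $V$ computed without feature $j$. The entry $R_{jj}$ is
close to $r_j$. Since $g_j$ is independent of $V_j$, the last factor has mean
close to $\E S$. Thus \eqref{eq:trace} becomes $\E S=1+a_1-a_2\,\E S$ up to a
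small error, and the solution of this equation is $s$.

\subsection{The Source Task: Second Moments of the Transferred Parameters}
For $|d-\nt|\ge2$, let $p\triangleq\min\{1,\nt/d\}$ and
$\nu\triangleq\sigma_\eta^2+d\sigma_\xi^2/(|d-\nt|-1)$.

\begin{lemma}\label{lem:source}
If $|d-\nt|\le1$ and $\sigma_\xi>0$, then $\E\|\Delta\|^2=\infty$. If
$|d-\nt|\ge2$, then
\begin{equation}\label{eq:Gamma}
\Gamma=\frac bd(pH-\Ht)(pH-\Ht)^T
+\frac1d\Big(p\nu+bp(1-p)\frac{\|H\|_F^2}{d}\Big)I+\Xi,
\qquad \|\Xi\|_1\le\frac{b\|H\|_F^2}{2d^2},
\end{equation}
and $\Xi=0$ when $H$ is orthonormal. Under Assumption~\ref{as:limit} with
$\gs\ne1$, we have $\Tr\Gamma=O(1)$ and $\|\Gamma-\Gamma_\infty\|_1\to0$.
\end{lemma}

See Appendix~\ref{app:source} for the proof. Taking expectations in
\eqref{eq:reduce} and applying Lemma~\ref{lem:core} and \eqref{eq:s} gives a
finite-sample form of the main theorem: for $|d-\nt|\ge2$,
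\begin{equation}\label{eq:finite}
\Big|\bar\Err-s\big(\se+\alpha^2\Tr\{\Gamma KWK\}\big)\Big|
\le C_L\,\delta\,\big(\se+\alpha\Tr\Gamma\big).
\end{equation}
One may take $\gamma=d/n$ here, so that $\delta=n^{-1/2}$. The bound also applies
when $\gs=1$.

\section{Known $H$: Optimal Tuning and the Comparison with Ridge Regression}
\label{sec:known}

The results of \cite{DLB} for a known orthonormal relation (Theorems 4.2 and 4.3
and Corollary 4.4 there) follow from the same formulas.

\begin{corollary}\label{cor:known}
Let $\Ht=H$ be orthonormal, $\Sigma=I$, $\sigma_\xi>0$, and $|d-\nt|\ge2$. Put
$C_{\rm TL}\triangleq((1-p)b+p\nu)/d$.
\begin{enumerate}
\item The error $\bar\Err$ is minimized at $\alpha^{\rm opt}=\se/(nC_{\rm TL})$,
with value
$\bar\Err^{\rm opt}=\se\big(1+\E\Tr\{(X^TX+n\alpha^{\rm opt}I)^{-1}\}\big)$.
\item This value is smaller than the error of optimally tuned ridge regression if
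and only if $\nu<b$.
\item Under Assumption~\ref{as:limit} with $\gs\ne1$, we have
$\alpha^{\rm opt}\to\alpha_\infty\triangleq\gamma\se/((1-q)b+q\nu_\infty)$ and
$\bar\Err^{\rm opt}\to\se(1+\gamma m)$, where $m$ is the positive root of
$\gamma\alpha_\infty m^2+(1-\gamma+\alpha_\infty)m=1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:known}. By the second statement, transfer wins
exactly when $\nu$, which combines the task-relation noise with the amplified
source noise, is below the signal energy $b$.

\section{Conclusions}
\label{sec:conclusions}

We have derived the general test error formula of \cite{DLB} from one feature
deletion and two scalar equations, a monotone one for $c$ and a linear one for
$s$. The source model enters the bound \eqref{eq:finite} only through $\Gamma$.
The bound therefore holds for any pretrained model for which $\Delta$ has finite
second moments and is independent of $(X,\epsilon)$. Its constant grows with
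$\|W\|/\alpha$, so vanishing regularization would need a further argument.

\appendix

\section{Proofs and Details for Section \ref{sec:general}}
\label{app:general}

\subsection{Proof of Lemma \ref{lem:reduce}}
\label{app:reduce}
Let $w=\Phi^T\Ht(\widehat\beta-\beta)$, so that
$(\widehat\beta-\beta)^T\Sigma(\widehat\beta-\beta)=\alpha\,w^T\Lambda w$. By
\eqref{eq:normal},
\[
(X^TX+n\alpha\Ht^T\Ht)(\widehat\beta-\beta)=X^T\epsilon+n\alpha\Ht^T\Delta .
\]
Multiplying by $(n\alpha)^{-1}\Phi^T(\Ht^{-1})^T$ gives
$w=R\big((n\alpha)^{-1/2}Y^T\epsilon+\Phi^T\Delta\big)$. Since $\epsilon$ is
centered and independent of $(X,\Delta)$,
\[
\E[\alpha\,w^T\Lambda w\mid X,\Delta]
=\frac{\se}{n}\Tr V+\alpha\,\Delta^T\Phi B\Phi^T\Delta .
\]
Now average over $\Delta$, which is independent of $X$. As $B$ is positive
definite, the result is infinite when $\E\|\Delta\|^2=\infty$. \qed

\subsection{Proof of Lemma \ref{lem:core}}
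\label{app:core}
All constants in $O(\cdot)$ depend only on $L$. Let $Q=(I+YY^T)^{-1}$. The
singular value decomposition of $Y$ gives
\[
YR=QY,\qquad R=I-Y^TQY,\qquad \Tr(I_n-Q)=\Tr(I_d-R),\qquad \|YR\|\le\tfrac12 .
\]
In particular $V=Q(Y\Lambda Y^T)Q$, $0\preceq Q\preceq I$, and
$0\preceq V\preceq LI$.

\paragraph{Step 1: Delete a feature.}
Let $Y_j$ be $Y$ with column $j$ set to zero, and let $Q_j,V_j$ be the matrices
$Q,V$ built from $Y_j$. They are independent of $g_j$. Put $\tau_j=g_j^TQ_jg_j$.
From $Q^{-1}=Q_j^{-1}+u_ju_j^T$ we get $Qu_j=\phi_j(\tau_j)Q_ju_j$. Since
$Y^T=Y_j^T+e_ju_j^T$, where $e_j$ is the $j$th coordinate vector,
\[
Re_j=e_j-Y^TQu_j=\phi_j(\tau_j)\big(e_j-Y_j^TQ_ju_j\big).
\]
The $j$th coordinate of $Y_j^TQ_ju_j$ is zero, and $B_{jj}=(Re_j)^T\Lambda(Re_j)$.
Therefore
\begin{equation}\label{eq:exact}
R_{jj}=\phi_j(\tau_j),\qquad B_{jj}=\lambda_jR_{jj}^2\,(1+g_j^TV_jg_j).
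\end{equation}
The deletion changes each of $Q$ and $Y\Lambda Y^T$ by a matrix of rank at most
one, so it changes $V$ by a matrix of rank at most three. Also $\|Q-Q_j\|\le1$ and
$\|V-V_j\|\le L$. Hence
\begin{equation}\label{eq:rank}
|\Tr Q-\Tr Q_j|\le1,\qquad |\Tr V-\Tr V_j|\le3L .
\end{equation}

\paragraph{Step 2: The monotone equation.}
Let $\tau=\frac1n\Tr Q$. Given $Y_j$, the quadratic form $\tau_j$ has mean
$\frac1n\Tr Q_j$ and variance $2\|Q_j\|_F^2/n^2\le2/n$. With \eqref{eq:rank}, this
gives $\|\tau_j-\tau\|_{L^2}\le3n^{-1/2}$. By \eqref{eq:exact}, the conservation
law $\Tr(I_n-Q)=\Tr(I_d-R)$ reads
\[
\tau+\frac1n\sum_j\big(1-\phi_j(\tau_j)\big)=1=f(c).
\]
Compare the left side with $f(\tau)$. Each $\phi_j$ is $L$-Lipschitz with values
in $[0,1]$, and $f(t)-t$ is nondecreasing, so
\[
|\tau-c|\le|f(\tau)-f(c)|
\le\frac Ln\sum_j|\tau_j-\tau|+\Big|\frac dn-\gamma\Big| .
\]
Thus $\|\tau-c\|_{L^2}=O(\delta)$, and for every $j$,
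\begin{equation}\label{eq:first}
\|R_{jj}-r_j\|_{L^2}\le L\,\|\tau_j-c\|_{L^2}=O(\delta).
\end{equation}

\paragraph{Step 3: The linear equation.}
The factor $1+g_j^TV_jg_j$ lies between $1$ and $1+L\|g_j\|^2$, and
$\E\|g_j\|^4\le3$, so its $L^2$ norm is $O(1)$. By independence and
\eqref{eq:rank}, its mean is $1+\frac1n\E\Tr V_j=\E S+O(1/n)$. Since
$|R_{jj}^2-r_j^2|\le2|R_{jj}-r_j|$, the Cauchy--Schwarz inequality applied to
\eqref{eq:exact} and \eqref{eq:first} gives
\begin{equation}\label{eq:second}
\E B_{jj}=\lambda_jr_j^2\,\E S+O(\delta).
\end{equation}
Take expectations in \eqref{eq:trace} and insert \eqref{eq:first} and
\eqref{eq:second}. As $1\le S\le1+L$, replacing $1/n$ by $\gamma/d$ costs
$O(\delta)$, and we obtain
\[
\E S=1+a_1-a_2\,\E S+O(\delta).
\]
Because $a_2\ge0$, this and \eqref{eq:s} give $\E S=s+O(\delta)$. Then
\eqref{eq:second} gives $\E B_{jj}=s\lambda_jr_j^2+O(\delta)$ for every $j$.
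Finally, negating column $j$ preserves the law of $Y$ and negates $B_{jk}$ for
all $k\ne j$. So $\E B$ is diagonal, and the bound in operator norm follows. \qed

\subsection{Proof of Lemma \ref{lem:source}}
\label{app:source}
The matrix $P=Z^+Z$ is the orthogonal projection onto a uniformly random subspace
of dimension $pd=\min\{d,\nt\}$. Hence $\E P=pI$ and $\E(P-pI)^2=p(1-p)I$. We have
\[
\Delta=(PH-\Ht)\beta+P\eta+Z^+\xi,
\]
and, given $Z$, the three terms are independent and centered.

The quantity $\|Z^+\|_F^2$ is the trace of the inverse Gram matrix of
$\min\{d,\nt\}$ independent standard Gaussian vectors in dimension
$\max\{d,\nt\}$. A diagonal entry of this inverse is the reciprocal of the squared
distance from one vector to the span of the others. That squared distance is
$\chi^2$ with $|d-\nt|+1$ degrees of freedom. Its reciprocal has infinite mean if
$|d-\nt|\le1$, which proves the first claim, and mean $1/(|d-\nt|-1)$ otherwise.
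In the latter case rotation invariance gives
$\E[Z^+(Z^+)^T]=pI/(|d-\nt|-1)$, so
\[
\Gamma=\frac bd(pH-\Ht)(pH-\Ht)^T
+\frac bd\,\E\big[(P-pI)HH^T(P-pI)\big]+\frac{p\nu}{d}I .
\]
If $p=1$ or $HH^T=I$, this is \eqref{eq:Gamma} with $\Xi=0$. For $p<1$ and a unit
vector $h$, let
\[
D_h=\E\big[(P-pI)hh^T(P-pI)\big]-\frac{p(1-p)}{d}I .
\]
This matrix commutes with every orthonormal map that fixes $h$, so it has $h$ as
an eigenvector and is scalar on $h^\perp$. Its trace is zero, whence
$\|D_h\|_1=2|h^TD_hh|$. The variable $h^TPh$ has the
$\mathrm{Beta}(\nt/2,(d-\nt)/2)$ law, with mean $p$ and variance
$2p(1-p)/(d+2)$. Therefore
\[
\|D_h\|_1=2p(1-p)\Big|\frac2{d+2}-\frac1d\Big|\le\frac1{2d}.
\]
Summing over a spectral decomposition of $HH^T$, whose eigenvalues add up to
$\|H\|_F^2$, proves \eqref{eq:Gamma}.\footnote{We do not use the finite-$d$
covariance formula in \cite[Proposition~6.1]{DLB}. Its derivation gives
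$\E P_{11}^2=\frac{\nt(\nt+1)}{d(d+1)}$, the value for a complex random
projection, whereas the real value is $\frac{\nt(\nt+2)}{d(d+2)}$. As the present
proof shows, the limit is unaffected.}

Now let Assumption~\ref{as:limit} hold with $\gs\neq1$. Then $p\to q$ and
$\nu\to\nu_\infty$. Expanding the products in \eqref{eq:Ginf} gives
\[
\Gamma_\infty=\frac bd(qH-\Ht)(qH-\Ht)^T
+\frac1d\big(q\nu_\infty+bq(1-q)\kappa_H\big)I
-\frac{bq(1-q)}{d^2}\diag(HH^T).
\]
The last term and $\Xi$ have trace norm $O(1/d)$. The remaining parts of $\Gamma$
and $\Gamma_\infty$ are linear combinations of $I/d$, $HH^T/d$, $H\Ht^T/d$,
$\Ht H^T/d$, and $\Ht\Ht^T/d$. These five matrices have bounded trace norms, and
their coefficients in $\Gamma$ converge to those in $\Gamma_\infty$. The last two
claims follow. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
The case $|d-\nt|\le1$ follows from Lemmas~\ref{lem:reduce} and~\ref{lem:source}.
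For the limit, Assumption~\ref{as:limit} lets us use one $L$ for all $d$, and
$\delta\to0$. By \eqref{eq:s}, the expression \eqref{eq:Einf} is
\begin{equation}\label{eq:compact}
\Err_\infty=\se(1+a_1-sa_2)+s\alpha^2\Tr\{\Gamma_\infty KWK\}
=s\big(\se+\alpha^2\Tr\{\Gamma_\infty KWK\}\big).
\end{equation}
Here $s\le1+L^2$ and $\|\alpha KWK\|\le L$. Hence \eqref{eq:finite} and
Lemma~\ref{lem:source} give $\bar\Err-\Err_\infty\to0$.

It remains to pass from $\bar\Err$ to $\Err(X)$. We use the Gaussian concentration
inequality \cite[Theorem~5.6]{BLM}: if $F$ is an $\ell$-Lipschitz function of a
standard Gaussian vector, then
$\mathbb{P}(|F-\E F|>t)\le2e^{-t^2/(2\ell^2)}$ for $t>0$. Write
$Y=n^{-1/2}G\Lambda^{1/2}$, where $G$ has independent standard Gaussian entries.
For two values $G$ and $G'$,
\[
R-R'=R(Y'-Y)^TY'R'+RY^T(Y'-Y)R',
\]
so $\|R-R'\|\le\|Y-Y'\|\le\sqrt{L/n}\,\|G-G'\|_F$. Moreover,
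$\|B-B'\|\le2L\|R-R'\|$, and \eqref{eq:trace} gives $|S-S'|\le3L^2\|R-R'\|$. Since
$\Tr\Gamma=O(1)$, formula \eqref{eq:reduce} shows that $\Err(X)$ is an
$O(n^{-1/2})$-Lipschitz function of $G$. For each $t>0$, the probabilities
$\mathbb{P}(|\Err(X)-\bar\Err|>t)$ therefore decay exponentially in $d$. The
Borel--Cantelli lemma completes the proof. \qed

\subsection{The Bound on $\|W\|$ Cannot Be Omitted}
\label{app:example}
Take $H=\Ht=I$, $\alpha=1$, $n=d+2$, $\nt=2d$ with $d\ge2$, and
$\Sigma=\lambda I$. Then $\gamma=1$, and $\Gamma$ is a multiple of $I$ that does
not depend on $\lambda$. Let $\mu_k$ be the eigenvalues of $G^TG/n$. Both
\[
\Tr V=\sum_k\frac{\lambda^2\mu_k}{(1+\lambda\mu_k)^2}
\qquad\text{and}\qquad
\Tr B=\sum_k\frac{\lambda}{(1+\lambda\mu_k)^2}
\]
are at most $\sum_k1/\mu_k$, which has finite mean by the $\chi^2$ computation in
Appendix~\ref{app:source}. For each $d$, the error $\bar\Err$ is thus bounded
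uniformly in $\lambda$. On the other hand, $f(c)=1$ reads $c(1+c\lambda)=1$, so
$c\le\lambda^{-1/2}$ and $s=1/(1-(1-c)^2)\ge\sqrt\lambda/2$. By
\eqref{eq:compact}, $\Err_\infty\ge\se\sqrt\lambda/2$. If $\lambda$ grows fast
enough with $d$, then $\Err_\infty-\bar\Err\to\infty$, although all the other
hypotheses hold.

\section{Proof for Section \ref{sec:known}}
\label{app:known}
Here $\Lambda=I/\alpha$, and Lemma~\ref{lem:source} gives $\Gamma=CI$ with
$C=C_{\rm TL}>0$. Let $t=n\alpha$, and let $\mu_k$ now denote the eigenvalues of
$X^TX$. The eigenvalues of $R$ are $t/(\mu_k+t)$, so \eqref{eq:reduce} becomes
\[
\Err(X)-\se=\sum_{k=1}^d\frac{\se\mu_k+Ct^2}{(\mu_k+t)^2}
=\sum_{k=1}^d\left(\frac{\se}{\mu_k+\se/C}
+\frac{\mu_k(Ct-\se)^2}{(\mu_k+t)^2(C\mu_k+\se)}\right).
\]
Every summand is minimized at $t=\se/C$, which proves the first statement.

The minimum is strictly increasing in $C$. Ridge regression is obtained by
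replacing $\widehat\theta$ with $0$, which gives the same formula with $C=b/d$.
The second statement follows, because $C_{\rm TL}-b/d=p(\nu-b)/d$.

For the third statement, $\alpha^{\rm opt}\to\alpha_\infty>0$ because $p\to q$ and
$\nu\to\nu_\infty$. So \eqref{eq:finite} applies at $\alpha=\alpha^{\rm opt}$ with
a fixed $L$. Using $\alpha C=\se/n$ and \eqref{eq:s},
\[
\bar\Err^{\rm opt}=\se\,s(1+a_2)+o(1)=\se(1+a_1)+o(1).
\]
Here $a_1=\gamma m_d$ with $m_d=1/(c+\alpha)$. Substituting
$c=1/(1+\gamma m_d)$ gives $\gamma\alpha m_d^2+(1-\gamma+\alpha)m_d=1$. The
positive root of this equation is continuous in $\alpha>0$, so $m_d\to m$. \qed

\end{document}
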